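# Consistent estimation under arbitrary policies in stable Markov decision processes with incomplete state information

Claude

*Autonomous unpublished manuscript*

Markov decision processes with a hidden Polish state space, a compact action set and an unknown parameter in a σ-compact set are studied. The transition law is assumed continuous in total variation and subject to a Foster drift condition. It is shown that a single sequence of estimators, strongly consistent for every policy and every initial state, exists if and only if no policy and no pair of initial distributions make two parameter values produce the same observed process. For these models this answers a question of Hernández-Lerma (1986). For smooth, compact, finite-dimensional families with geometric drift, maximum likelihood provides such a sequence whenever one exists. It then attains the minimax rate up to a logarithmic factor in the sample size, and it is uniformly $\sqrt n$-consistent whenever any estimator is. None of these results requires irreducibility, a stable filter or a stationary policy.

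KEYWORDS: Markov decision process, Incomplete state information, Strong consistency, Closed-loop identifiability, Maximum likelihood, Adaptive policies.

## 1. Introduction

This paper concerns the estimation of an unknown parameter from one trajectory of a Markov decision process with incomplete state information (MDP-ISI). The policy may be randomized, history-dependent and unknown to the statistician. We assume compact actions, a σ-compact parameter set, continuity in total variation and a drift condition; the last is automatic for a compact state space. We prove the following.

(i) Estimators that are strongly consistent under all policies exist exactly when distinct parameters always give *distinct* laws of the observed process (Theorem 1).

(ii) For smooth, compact, finite-dimensional families with geometric drift, one information rate governs the worst-case accuracy, and maximum likelihood attains it up to a logarithm (Theorem 2).

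(iii) For the same families, maximum likelihood converges at rate $n^{-1/2}$, uniformly over policies, if and only if some estimator does (Theorem 3).

The problem comes from Hernández-Lerma [10]. His adaptive policies need estimators that converge whatever policy is used. In [10, Section 6] he left open the construction of such estimators for an MDP-ISI, and asked whether the theory of Baum and Petrie [1] might extend to controlled processes. That theory rests on the ergodic theorem, which an arbitrary policy makes unavailable. There is also a less visible obstacle: the estimator sees the actions, but not the rule that produced them. For this reason (i) is false if the transition law is only weakly continuous (Section 6).

For uncontrolled hidden Markov models, [1] was extended by Leroux [17] and, to Polish spaces, by Douc, Moulines, Olsson and van Handel [7]. The latter allow rougher dependence on the parameter than our Section 4, but have no control and assume positive Harris recurrence. For completely observed chains, identifiability under feedback goes back to Mandl [19] and Borkar and Varaiya [5]. For MDP-ISI's, consistent estimators are postulated in [11] and constructed for a special model in [9], while likelihood analyses such as [18] use episodes with restarts. The closest single-trajectory result known to us is that of Zhang, Amin, Zhang and Jaillet [21]. They obtain the rate $(\log n/n)^{1/2}$ for finite models under rank and ergodicity conditions, for memoryless or blockwise exploring policies; policies depending on the full history are not covered.

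Several of our tools are borrowed. Building estimators from tests is due to Le Cam [15] and Birgé [3]. Repeated finite-window tests are used for uncontrolled hidden chains in [7, 14], and Lemma 6 follows the method of Ibragimov and Has'minskii [12, Chapter I].

Section 2 describes the model. Section 3 proves (i), and Section 4 proves (ii) and (iii). In Section 5 the estimators are inserted in the adaptive policy of [10], for compact state spaces under a positivity condition. Section 6 shows that the hypotheses of (i) cannot be dropped.

## 2. The decision model

All spaces carry their Borel σ-algebras. We write $\mathbf P(S)$ for the probability measures on $S$ with the weak topology, $\mu V$ for $\int V\,d\mu$, and $\|\cdot\|$ for the total variation norm. The following are assumed throughout.

**(A1)** (a) The state space $S$ and the observation space $Y$ are Polish. The action set $A$ is a compact metric space, and the parameter set $T$ is a σ-compact metric space.

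(b) If $X_n=x$ and $A_n=a$, the next state and observation $(X_{n+1},Y_{n+1})$ have law $Q_\theta(x,a)\in\mathbf P(S\times Y)$. The map $(\theta,x,a)\mapsto Q_\theta(x,a)$ is continuous in total variation.

**(A2)** There is a function $W:S\to[0,\infty)$ with compact sublevel sets and, for each $\theta$, a measurable $V_\theta:S\to[0,\infty)$ and a constant $b_\theta\ge0$, such that
$$\int V_\theta(x')\,Q_\theta(x,a,dx'dy)\le V_\theta(x)-W(x)+b_\theta\quad\text{for all }x,a.$$

For compact $S$, (A2) holds with $W=V_\theta=0$.

The observed history is $H_n=(A_0,Y_1,\dots,A_{n-1},Y_n)$. Fix a nonempty closed set $\Gamma\subset\mathbf P(A)$. A *policy* $d=(d_0,d_1,\dots)$ draws $A_n$ from $d_n(H_n)\in\Gamma$, where $d_n$ is measurable. Taking $\Gamma=\mathbf P(A)$ gives all policies; smaller sets describe, for instance, compulsory randomization. The continuation of a policy after a given history is again a policy.

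Let $P_\mu^{d,\theta}$ be the law of the process when $X_0$ has law $\mu$, and let $P_{\mu,n}^{d,\theta}$ be the law of $H_n$. Summing (A2) gives
$$\frac1n\sum_{t<n}E_\mu^{d,\theta}W(X_t)\le b_\theta+\frac{\mu V_\theta}{n}.\tag{1}$$

We estimate $g(\theta)$, where $g$ is a continuous map of $T$ into a metric space. The main case is $g(\theta)=\theta$; other choices allow for a relabelling of the hidden states.

**DEFINITION 1.** Parameters $\theta,\theta'$ are *confusable* if there are a policy $d$ and $\mu,\mu'\in\mathbf P(S)$ with $P_{\mu,n}^{d,\theta}=P_{\mu',n}^{d,\theta'}$ for all $n$. The map $g$ is *identifiable* if $g(\theta)=g(\theta')$ for every confusable pair.

**DEFINITION 2** (cf. [10]). Measurable functions $\hat\theta_n(H_n)\in T$ are *strongly consistent* (SC) for $g$ if $g(\hat\theta_n)\to g(\theta)$, $P_x^{d,\theta}$-almost surely, for all $\theta$, $x$ and $d$.

**NOTATION.** By separability and (A1), some $\lambda\in\mathbf P(S\times Y)$ dominates every $Q_\theta(x,a)$. Write $\lambda(dx'dy)=\nu(dy)\lambda(y,dx')$. For each $\theta$ there is a measurable disintegration (see [2, Chapter 7])
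$$\pi Q_\theta(a):=\int\pi(dx)\,Q_\theta(x,a)=f_\theta(\pi,a,y)\,\nu(dy)\,F_\theta(\pi,a,y)(dx').$$
The *filter* and the *likelihood* are
$$\pi_0=\mu,\qquad \pi_{t+1}=F_\theta(\pi_t,A_t,Y_{t+1}),\qquad L_n(\theta,\mu)=\prod_{t<n}f_\theta(\pi_t,A_t,Y_{t+1}).$$
Neither involves the policy. Under $P_\mu^{d,\theta}$, $\pi_t$ is the conditional law of $X_t$ given $H_t$. Moreover, $L_n(\theta,\mu)$ is the density of $P^{d,\theta}_{\mu,n}$ with respect to the law $R^d$ under which actions follow $d$ and each observation is drawn from $\nu$ independently of the past.

We use two elementary facts. First, if $\alpha,\tilde\alpha\in\mathbf P(S\times Y)$ have disintegrations $(f,F)$ and $(\tilde f,\tilde F)$, then
$$\int|f-\tilde f|\,d\nu\le\int\|fF-\tilde f\tilde F\|\,d\nu=\|\alpha-\tilde\alpha\|,\qquad \int f\,\|F-\tilde F\|\,d\nu\le2\|\alpha-\tilde\alpha\|.\tag{2}$$
Second, the Hellinger affinity $\rho(\alpha,\alpha')=\int\sqrt{d\alpha\,d\alpha'}$ satisfies
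$$\|\alpha-\alpha'\|\le2\sqrt{1-\rho(\alpha,\alpha')^2},\qquad|\rho(\alpha,\alpha')-\rho(\alpha,\alpha'')|\le\|\alpha'-\alpha''\|^{1/2}.\tag{3}$$

## 3. Strongly consistent estimators

In Lemmas 1–3, $\mathcal K$ is a nonempty compact subset of $\mathbf P(S)$.

**LEMMA 1.** (a) *For each $n$, the map $\theta\mapsto P_{\mu,n}^{d,\theta}$ is continuous in total variation, uniformly in $d$ and $\mu\in\mathcal K$.*

(b) *Let $\chi\in\mathbf P(S)$ have full support, let $T_0\subset T$ be compact, and let $\eta>0$. There is a constant $C$ such that*
$$P_\mu^{d,\theta}(E)\le\eta+C\,P_\chi^{d,\theta}(E)$$
*for all $\theta\in T_0$, $\mu\in\mathcal K$, $d$, and all events $E$ determined by the actions and observations. In particular, such an event is null under every $P_\mu^{d,\theta}$ if it is null under $P_\chi^{d,\theta}$.*

*Proof.* (a) Fix $\theta$ and $\eta>0$. The set $\mathcal K$ is tight, and so is $\{Q_\theta(x,a):x\in K,\ a\in A\}$ for each compact $K$. By induction there is a compact $K$ with $P_\mu^{d,\theta}(X_t\notin K)\le\eta$ for all $t<n$, $d$ and $\mu\in\mathcal K$. Changing the transition law one stage at a time gives
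$$\|P_{\mu,n}^{d,\theta}-P_{\mu,n}^{d,\tau}\|\le 2n\eta+n\sup_{K\times A}\|Q_\theta-Q_\tau\|.$$
The last term tends to zero as $\tau\to\theta$.

(b) Take a compact $K$ with $\mu(K)\ge1-\eta/2$ on $\mathcal K$. Cover $K$ by finitely many nonempty open sets $O$ such that $\|Q_\theta(x,a)-Q_\theta(\tilde x,a)\|\le\eta/2$ for $x,\tilde x\in O$, $a\in A$ and $\theta\in T_0$. The initial state affects $E$ only through the first transition, so $P_x^{d,\theta}(E)\le\eta/2+P_{\tilde x}^{d,\theta}(E)$. Averaging over $\tilde x\in O$ with respect to $\chi$, and then over $x$, proves the claim with $C=\max_O1/\chi(O)$. ∎

Define the worst-case separation after $m$ stages by
$$h_m(\theta,\theta'):=\inf\left\{1-\rho\big(P_{\mu,m}^{d,\theta},P_{\mu',m}^{d,\theta'}\big):\ \mu,\mu'\in\mathcal K,\ d\text{ a policy}\right\}.\tag{4}$$
It is nondecreasing in $m$, and continuous in $(\theta,\theta')$ by Lemma 1(a) and (3).

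**LEMMA 2.** *If $\theta,\theta'$ are not confusable, then $h_m(\theta,\theta')>0$ for some $m$.*

*Proof.* For $z=(\mu,\mu')\in\mathbf P(S)^2$ put
$$D_n(z):=\inf_d\|P_{\mu,n}^{d,\theta}-P_{\mu',n}^{d,\theta'}\|.$$
By (A1) and Skorokhod's representation theorem, $(\mu,a)\mapsto\mu Q_\theta(a)$ is continuous in total variation. Replacing $\mu$ by $\tilde\mu$ changes $D_n$ by at most $\sup_a\|\mu Q_\theta(a)-\tilde\mu Q_\theta(a)\|$, and similarly for $\mu'$. Hence $D_n$ is weakly continuous, and 1-Lipschitz in total variation in each argument. It is also nondecreasing in $n$.

Suppose that $h_m(\theta,\theta')=0$ for all $m$. By (3) and compactness of $\mathcal K^2$, the closed set
$$Z:=\{z\in\mathbf P(S)^2:D_n(z)=0\text{ for all }n\}$$
is nonempty. We construct a policy that keeps the pair of filters in $Z$.

Write $f=f_\theta(\mu,a,y)$ and $f'=f_{\theta'}(\mu',a,y)$, and let $z_{a,y}$ be the pair of updated filters. Put
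$$G_n(z,a):=\int\Big[\,|f-f'|+(f\wedge f')\,D_n(z_{a,y})\Big]\nu(dy).$$
By (2) and the Lipschitz property of $D_n$, the function $G_n$ is jointly continuous. For probability measures $\alpha,\alpha'$ and numbers $f,f'\ge0$,
$$|f-f'|+(f\wedge f')\|\alpha-\alpha'\|\le3\|f\alpha-f'\alpha'\|.$$
Apply this to the two conditional laws of the $n$ stages following $(A_0,Y_1)$. For every policy $d$ we obtain
$$\int G_n(z,a)\,d_0(da)\le3\,\|P_{\mu,n+1}^{d,\theta}-P_{\mu',n+1}^{d,\theta'}\|.$$

Consequently, for $z\in Z$, the compact sets $\{\gamma\in\Gamma:\int G_n(z,a)\gamma(da)=0\}$ are nonempty. They decrease with $n$. Their intersection is therefore nonempty, and it has a closed graph in $Z\times\Gamma$. The Kuratowski–Ryll-Nardzewski theorem gives a measurable selection $\gamma(z)$, which we extend by a constant outside $Z$.

For $z\in Z$ and $\gamma(z)$-almost every $a$, we have $f=f'$ $\nu$-a.e., and $z_{a,y}\in Z$ for $f\nu$-almost every $y$. Start the filters $\pi_t,\pi_t'$ of $\theta,\theta'$ at a point of $Z$, and use the policy $d_t=\gamma(\pi_t,\pi'_t)$. By induction on $t$, the two laws of $H_t$ coincide and $(\pi_t,\pi'_t)\in Z$ almost surely. Thus $\theta,\theta'$ are confusable. ∎

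Separation accumulates as long as both filters keep returning to $\mathcal K$.

**LEMMA 3.** *Let $\pi_t,\pi_t'$ be the filters of $(\theta,\mu)$ and $(\theta',\mu')$. Let $B$ be the event that at least $n/4$ of $\pi_0,\dots,\pi_{n-1}$ lie outside $\mathcal K$, and define $B'$ likewise. For every $d$ and $m$,*
$$\rho\big(P_{\mu,n+m}^{d,\theta},P_{\mu',n+m}^{d,\theta'}\big)\le P_\mu^{d,\theta}(B)^{1/2}+P_{\mu'}^{d,\theta'}(B')^{1/2}+\exp\Big(-\frac{n\,h_m(\theta,\theta')}{2m}\Big).$$

*Proof.* Put $h=h_m(\theta,\theta')$ and $\Lambda_t=(L_t(\theta,\mu)L_t(\theta',\mu'))^{1/2}$. Let $i_t$ be the indicator that both $\pi_t$ and $\pi_t'$ lie in $\mathcal K$. Take expectations under $R^d$, for which $\Lambda_t$ is a supermartingale with $\Lambda_0=1$. Applying (4) to the continuation of $d$ after $H_t$ gives
$$E[\Lambda_{t+m}\mid H_t]\le\Lambda_te^{-hi_t}.$$
Let $N_j$ be the sum of $i_t$ over $t<n$ with $t\equiv j \pmod m$. Successive conditioning yields $E[\Lambda_{n+m}e^{hN_j}]\le1$. Averaging over $j$ and using convexity,
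$$E\Big[\Lambda_{n+m}\exp\Big(\frac hm\sum_{t<n}i_t\Big)\Big]\le1.$$
Outside $B\cup B'$ the sum is at least $n/2$, which accounts for the third term. The first two bound $E[\Lambda_{n+m}1_B]$ and $E[\Lambda_{n+m}1_{B'}]$, by the Cauchy–Schwarz inequality. ∎

We now obtain a test that depends on neither the policy nor the initial state.

**LEMMA 4.** *Let $\theta,\theta'$ be non-confusable and let $K\subset S$ be compact and nonempty. There are an integer $\ell$, a measurable set $E\subset(A\times Y)^\ell$ and open neighbourhoods $U\ni\theta$, $U'\ni\theta'$ such that, for all $x\in K$ and all $d$,*
$$P_{x,\ell}^{d,\tau}(E)\ge\tfrac78\quad(\tau\in U),\qquad P_{x,\ell}^{d,\tau}(E)\le\tfrac18\quad(\tau\in U').$$

*Proof.* By placing suitable masses on a countable dense set, choose $\chi$ of full support with $\chi V_\theta+\chi V_{\theta'}<\infty$. Put $\rho_n=\sup_d\rho(P_{\chi,n}^{d,\theta},P_{\chi,n}^{d,\theta'})$.

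For large $M$, the set $\mathcal K=\{\pi:\pi W\le M\}$ is nonempty and compact. Since $E[\pi_tW]=EW(X_t)$, inequality (1) gives
$$P_\chi^{d,\theta}(B)\le4(b_\theta+\chi V_\theta/n)/M,$$
and similarly for $B'$. Lemmas 2 and 3 now show that $\limsup\rho_n\le2(\sqrt{b_\theta}+\sqrt{b_{\theta'}})/\sqrt M$. As $M$ is arbitrary, $\rho_n\to0$.

Let $E=\{L_\ell(\theta,\chi)\ge L_\ell(\theta',\chi)\}$. Under every policy, both $P_{\chi,\ell}^{d,\theta}(E^c)$ and $P_{\chi,\ell}^{d,\theta'}(E)$ are at most $\rho_\ell$. Apply Lemma 1(b), with $\eta=1/32$, to the point masses at $x\in K$. For large $\ell$, both errors are then at most $1/16$ from every $x\in K$. Lemma 1(a) supplies $U$ and $U'$. ∎

**THEOREM 1.** *Under* (A1, A2), *the following are equivalent.*

(a) *The map $g$ is identifiable.*

(b) *For each policy $d$ there are estimators, possibly depending on $d$, that converge to $g(\theta)$ in $P_x^{d,\theta}$-probability for all $\theta$ and $x$.*

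(c) *There is a sequence of SC estimators for $g$.*

*Proof.* Clearly (c) implies (b). The convergence in (b) persists when $x$ is integrated out. Equal observed laws therefore force equal limits, and (a) follows.

Assume (a). Write $T$ as an increasing union of compact sets $T_j$, and put $K_j=\{W\le2^j\}$. We consider only $j$ so large that both sets are nonempty. The compact set
$$\{(\theta,\theta')\in T_j^2:\operatorname{dist}(g(\theta),g(\theta'))\ge1/j\}$$
contains no confusable pair. Cover it by finitely many products $U_i\times U_i'$ given by Lemma 4 for $K_j$, with tests $(\ell_i,E_i)$. Choose $n=n_j\ge2^{j+7}\sum_i\ell_i$.

For $t<n$, say that the window $(A_t,Y_{t+1},\dots,Y_{t+\ell_i})$ *votes* for $U_i$ if it lies in $E_i$, and for $U'_i$ otherwise. Call $\tau\in T_j$ *retained* if each of the sets $U_i,U_i'$ that contains $\tau$ wins a strict majority in its test. Any two retained points have $g$-values less than $1/j$ apart. Let $\tau_j$ be a retained point, or a fixed point of $T$ if there is none. The retained set depends only on the outcomes of finitely many ballots, so $\tau_j$ can be chosen as a measurable function of a finite history.

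Let the true parameter be $\theta\in T_j$, and fix $x$ and $d$. By (1),
$$P_x^{d,\theta}\big(\#\{t<n:X_t\notin K_j\}\ge n/4\big)\le4\,(b_\theta+V_\theta(x))\,2^{-j}.\tag{5}$$
Take $i$ with $\theta\in U_i\cup U_i'$. Let $\xi_t$ be the indicator that $X_t\in K_j$ and that window $t$ votes against the set containing $\theta$. With $\mathcal F_t=\sigma(H_t,X_0,\dots,X_t)$, Lemma 4 applied to the continuation policy gives $E[\xi_t\mid\mathcal F_t]\le1/8$. The variables $\xi_t-E[\xi_t\mid\mathcal F_t]$ are bounded by 1 and are orthogonal at lags $\ge\ell_i$. By Chebyshev's inequality,
$$P_x^{d,\theta}\Big(\sum_{t<n}\xi_t\ge n/4\Big)\le\frac{2\ell_in}{(n/8)^2}=\frac{128\,\ell_i}{n}.\tag{6}$$

Outside the events in (5) and (6), $\theta$ is retained. These events have total probability at most $(1+4b_\theta+4V_\theta(x))2^{-j}$. By the Borel–Cantelli lemma, $g(\tau_j)\to g(\theta)$ almost surely.

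Finally, choose strictly increasing deterministic times $t_j$ such that $\tau_j$ is a function of $H_{t_j}$. Set $\hat\theta_t=\tau_j$ for $t_j\le t<t_{j+1}$, and let $\hat\theta_t$ be constant before the first of these times. This proves (c). ∎

**COMMENT.** Fix $\gamma_0\in\mathbf P(A)$, and call $g$ *$\gamma_0$-identifiable* if it is identifiable for $\Gamma=\{\gamma_0\}$. This is ordinary identifiability of one uncontrolled hidden Markov model. If $\Gamma=\{\gamma:\gamma\ge\varepsilon\gamma_0\}$ with $0<\varepsilon\le1$, then $R^d\ge\varepsilon^mR^{\gamma_0}$ on histories of length $m$. Since $1-\rho=\frac12\int(\sqrt L-\sqrt{L'})^2dR^d$, it follows that
$$1-\rho\big(P_{\mu,m}^{d,\theta},P_{\mu',m}^{d,\theta'}\big)\ge\varepsilon^m\Big[1-\rho\big(P_{\mu,m}^{\gamma_0,\theta},P_{\mu',m}^{\gamma_0,\theta'}\big)\Big].\tag{7}$$
For policies with this much randomization, condition (a) is thus exactly $\gamma_0$-identifiability.

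## 4. Maximum likelihood estimators

In this section we add the following assumption.

**(A3)** $T$ is a compact subset of an open set $G\subset\mathbf R^k$, and $Q_\theta$ is defined for $\theta\in G$. There are a function $V:S\to[1,\infty)$ with compact sublevel sets and constants $\kappa\in(0,1]$, $b>0$ and $p\ge2$, with $p>k$, such that:

(a) $\int V(x')\,Q_\theta(x,a,dx'dy)\le(1-\kappa)V(x)+b$ for all $\theta\in G$, $x$ and $a$.

(b) $Q_\theta(x,a)$ has a jointly measurable $\lambda$-density $q_\theta(x,a,x',y)$ whose $p$-th root is locally Lipschitz in $\theta$. For each $(x,a)$ and almost every $\theta$,
$$\int|\nabla_\theta\, q_\theta^{1/p}|^p\,d\lambda\le bV(x).$$

For positive densities, (b) bounds the $p$-th moment of the score of one *completely observed* transition. Nothing is assumed about the filter or its derivatives.

The family of all finite models of a given size, zero probabilities included, satisfies (A3). Take $p=k+1$ and $q_\theta(x,a,z)$ proportional to $|\theta_{x,a,z}|^p$, with each row $\theta_{x,a,\cdot}$ on the unit sphere. Another example is
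$$X_{n+1}=u_\theta(X_n,A_n)+\xi_n,\qquad Y_n=v_\theta(X_n)+\zeta_n,\tag{8}$$
with independent standard Gaussian noises. Here it suffices that $u,v$ be jointly continuous, that their $\theta$-derivatives be continuous and uniformly bounded by a polynomial in $|x|$, and that $|u_\theta(x,a)|\le\alpha|x|+\text{const}$ with $\alpha<1$. One takes $V=1+|x|^r$ with $r$ large.

Fix $\chi$ of full support with $\chi V<\infty$. We use the version
$$L_n(\theta)=\int\chi(dx_0)\prod_{t<n}q_\theta(x_t,A_t,x_{t+1},Y_{t+1})\,\lambda(Y_{t+1},dx_{t+1})$$
of $L_n(\theta,\chi)$. A *maximum likelihood estimator* (MLE) is any measurable $\hat\theta_n\in T$ with $L_n(\hat\theta_n)\ge\frac12\sup_TL_n$ whenever the supremum is finite. One exists, because $L_n$ is lower semicontinuous by Fatou's lemma, so the supremum may be taken over a countable dense set. The supremum is almost surely finite by (10) below.

Fix $M\ge\max(\chi V,16b/\kappa)$ and use $\mathcal K=\{\pi:\pi V\le M\}$ in (4). Define the *closed-loop information rate* and its modulus by
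$$I(\theta,\theta'):=\sup_{m\ge1}\frac{h_m(\theta,\theta')}m,\qquad\omega(t):=\max\{\operatorname{dist}(g(\theta),g(\theta')):I(\theta,\theta')\le t\}.$$
Since $I$ is lower semicontinuous on $T^2$, the maximum is attained and $\omega(t)\downarrow\omega(0)$ as $t\downarrow0$. By Lemma 2, $\omega(0)=0$ if $g$ is identifiable.

The letters $C,c$ denote positive constants that may change from line to line. In Lemma 6 and Theorem 2 they do not depend on $n$, $\theta$, $d$ or $\Gamma$.

**LEMMA 5.** *For all $\mu,\mu'\in\mathcal K$ and all $d$,*
$$\rho\big(P_{\mu,n}^{d,\theta},P_{\mu',n}^{d,\theta'}\big)\le4\exp(-\kappa nI(\theta,\theta')/64).$$

*Proof.* Under $P_\mu^{d,\theta}$, the process $U_t=\pi_tV$ satisfies $E[U_{t+1}\mid H_t]\le(1-\kappa)U_t+b$. Hence
$$E[U_{t+1}+M\mid H_t]\le(U_t+M)\exp\Big(\frac bM-\frac\kappa2\,1_{\{U_t>M\}}\Big).$$
Iterating, and using $U_0\le M$, we find that the event $B$ of Lemma 3 has probability at most $2e^{-\kappa n/16}$. The same holds for $B'$. As $h_m/m\le1$, the affinity at time $n+m$ is at most $4\exp(-\kappa nh_m/(32m))$.

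At any time $n\ge2m$, the affinity is therefore at most $4\exp(-\kappa nh_m/(64m))$. For $n<2m$ this bound exceeds 1. Optimizing over $m$ completes the proof. ∎

Choose $r_0\in(0,1]$ such that every closed cube of side at most $r_0$ meeting $T$ lies in $G$.

**LEMMA 6.** *Let $B\subset T$ be a nonempty measurable set contained in a cube of side $r_0n^{-1/2}$. Then*
$$P_\chi^{d,\theta}(\hat\theta_n\in B)\le C\bar\rho^{\,1-k/p},\qquad\text{where }\ \bar\rho:=\sup_{\tau\in B}\rho\big(P_{\chi,n}^{d,\theta},P_{\chi,n}^{d,\tau}\big).$$

*Proof.* Extend $R^d$ to complete trajectories by drawing $X_0$ from $\chi$ and each $(X_{t+1},Y_{t+1})$ from $\lambda$, independently of the past. Put
$$w_\tau=\prod_{t<n}q_\tau^{1/p}(X_t,A_t,X_{t+1},Y_{t+1}).$$
Then $w_\tau^p$ is the density of the complete trajectory up to time $n$, and $L_n(\tau)=E_{R^d}[w_\tau^p\mid H_n]$.

Let $s_t=\nabla_\tau\log q_\tau(X_t,A_t,X_{t+1},Y_{t+1})$. By (A3)(b) and Hölder's inequality, $\nabla q_\tau$ is integrable with respect to $d\tau\,d\lambda$, locally in $\tau$. Differentiating $\int q_\tau\,d\lambda=1$ in the weak sense gives $\int\nabla q_\tau\,d\lambda=0$ for each $(x,a)$ and almost every $\tau$. By Fubini's theorem, for almost every $\tau$ the $s_t$ are martingale differences under $P_\chi^{d,\tau}$, and
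$$E_\chi^{d,\tau}|s_t|^p\le p^pb\,E_\chi^{d,\tau}V(X_t)\le p^pb\,(\chi V+b/\kappa).$$
The gradient of the nonnegative function $w_\tau$ vanishes wherever it exists and $w_\tau=0$. Burkholder's inequality thus gives, for almost every $\tau$,
$$E_{R^d}|\nabla w_\tau|^p=p^{-p}\,E_\chi^{d,\tau}\Big|\sum_{t<n}s_t\Big|^p\le Cn^{p/2}.\tag{9}$$

On a cube $J\subset G$ of side $r$, Morrey's inequality states that $(\operatorname{osc}_Jw)^p\le Cr^{p-k}\int_J|\nabla w_\tau|^pd\tau$. Put $\Omega_J=E_{R^d}[(\operatorname{osc}_Jw)^p\mid H_n]^{1/p}$. Minkowski's inequality and (9) yield
$$L_n(\tau)^{1/p}\le L_n(\tau')^{1/p}+\Omega_J\quad(\tau,\tau'\in J),\qquad E_{R^d}\,\Omega_J^p\le C(r\sqrt n)^p.\tag{10}$$

Divide the given cube into $N^k$ equal cubes $J$, and choose $\tau_J\in J\cap B$ in each one that meets $B$. If $\hat\theta_n\in J\cap B$, then by (10) either $L_n(\theta)\le4^pL_n(\tau_J)$ or $L_n(\theta)\le4^p\Omega_J^p$. Integrating $L_n(\theta)$ over these two events bounds their probabilities by $2^p\bar\rho$ and $CN^{-p}$. Therefore
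$$P_\chi^{d,\theta}(\hat\theta_n\in B)\le CN^k(\bar\rho+N^{-p}).$$
Take $N=\lceil\bar\rho^{-1/p}\rceil$, or let $N\to\infty$ if $\bar\rho=0$. ∎

**THEOREM 2.** *Assume* (A1, A3), *and let $\hat\theta_n$ be an MLE.*

(a) *For all $n$, $t>0$, $\theta$ and $d$,*
$$P_\chi^{d,\theta}\big(I(\theta,\hat\theta_n)\ge t\big)\le Cn^{k/2}e^{-cnt}.$$

(b) *For every $\theta$, $d$ and initial law $\mu$, almost surely for all large $n$,*
$$\operatorname{dist}(g(\hat\theta_n),g(\theta))\le\omega\Big(\frac{C\log n}n\Big).$$
*The probability that this fails at time $n$ tends to zero uniformly in $\theta$, $d$ and $\mu\in\mathcal K$. In particular, the MLE is SC for $g$ if and only if $g$ is identifiable.*

(c) *For each $n$ and each estimator $\tilde g_n(H_n)$, even one depending on the policy, there are $\theta$, $d$ and $\mu\in\mathcal K$ with*
$$P_\mu^{d,\theta}\Big(\operatorname{dist}(\tilde g_n,g(\theta))\ge\tfrac12\,\omega\big(\tfrac1{16n}\big)\Big)\ge\tfrac14.$$

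*Proof.* Cover $T$ by $O(n^{k/2})$ cubes of side $r_0n^{-1/2}$. Apply Lemmas 5 and 6 to the part of $T$ in each cube on which $I(\theta,\cdot)\ge t$. This gives (a).

With $t=C\log n/n$ and $C$ large, the bound in (a) is summable. The Borel–Cantelli lemma and Lemma 1(b) give the first two assertions of (b). The last follows from the properties of $\omega$ and Theorem 1.

For (c), let $\theta,\theta'$ attain $\omega(1/(16n))$. Then $h_n(\theta,\theta')\le1/16$, so some $d$ and $\mu,\mu'\in\mathcal K$ give an affinity of at least $7/8$. By (3), the two probabilities of any event differ by less than $1/2$. The events that $\tilde g_n$ lies at distance less than $\frac12\omega(1/(16n))$ from $g(\theta)$, and from $g(\theta')$, are disjoint. Hence one of the two error probabilities is at least $1/4$. ∎

At the parametric rate the logarithm disappears.

**THEOREM 3.** *Under* (A1, A3), *the following are equivalent.*

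(a) *Some estimators $\tilde\theta_n$, possibly depending on the policy, satisfy*
$$\lim_{s\to\infty}\limsup_{n\to\infty}\ \sup_{\theta,\,d,\,\mu\in\mathcal K}P_\mu^{d,\theta}\big(\sqrt n\,|\tilde\theta_n-\theta|\ge s\big)=0.\tag{11}$$

(b) *For some $c>0$, $I(\theta,\theta')\ge c|\theta-\theta'|^2$ on $T^2$.*

(c) *Every MLE satisfies* (11), *and there are $C,c>0$ such that, for all $n$, $s\ge0$, $\theta$ and $d$,*
$$P_\chi^{d,\theta}\big(\sqrt n\,|\hat\theta_n-\theta|\ge s\big)\le Ce^{-cs^2}.$$

*Proof.* Take $g(\theta)=\theta$. Assume (a), and choose $s$ and $n_0$ so that the supremum in (11) is below $1/4$ for $n\ge n_0$. By Theorem 2(c), $\omega(1/(16n))<2s/\sqrt n$ for these $n$. Given $\theta\ne\theta'$, take $n=n_0+\lceil4s^2/|\theta-\theta'|^2\rceil$. Then $I(\theta,\theta')>1/(16n)$, which gives (b) because $T$ is bounded.

Assume (b), and use a grid of cubes of side $r_0n^{-1/2}$. At most $C(i+1)^k$ of them have distance from $\theta$ between $i/\sqrt n$ and $(i+1)/\sqrt n$. By Lemmas 5 and 6, the probability that $\hat\theta_n$ lies in a given one of these and that $\sqrt n|\hat\theta_n-\theta|\ge s$ is at most $Ce^{-c(s^2+i^2)}$. Summing over $i$ proves the tail bound, and Lemma 1(b) then gives (11). Finally, (c) contains (a). ∎

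**EXAMPLE.** Condition (b) can be checked from finitely many stages. Consider the scalar case of (8) with $X_{n+1}=\theta X_n+A_n+\xi_n$ and $Y_n=X_n+\zeta_n$, where $|\theta|\le1/2$ and $|A_n|\le1$. Take $V=1+x^4$.

Under $\theta'$, the statistic $(Y_2-\theta Y_1-A_1)Y_1$ has mean $(\theta'-\theta)EX_1^2-\theta$, and $EX_1^2\ge1$. Its second moment is bounded over all parameters, policies and initial laws in $\mathcal K$. The Cauchy–Schwarz inequality gives $h_2(\theta,\theta')\ge c|\theta-\theta'|^2$. Thus no feedback can slow the MLE below the rate $n^{-1/2}$.

Since the constants in Theorem 2 do not depend on $\Gamma$, randomization may also be allowed to die out.

**COROLLARY 1.** *Assume* (A1, A3), *and let $g$ be $\gamma_0$-identifiable. Let $\varepsilon_n\in(0,1]$ be nonincreasing, with $\log(1/\varepsilon_n)=o(\log n)$. Under every policy with $d_n\ge\varepsilon_n\gamma_0$ for all $n$, and from every initial law, the MLE satisfies $g(\hat\theta_n)\to g(\theta)$ almost surely.*

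*Proof.* Fix $\theta$ and $\delta>0$, and let $B=\{\tau\in T:\operatorname{dist}(g(\tau),g(\theta))\ge\delta\}$. For $\Gamma=\{\gamma_0\}$, Lemma 2, continuity and compactness give $m$ and $h>0$ with $h_m(\theta,\cdot)\ge h$ on $B$.

Up to time $n$ the policy takes values in $\{\gamma\ge\varepsilon_n\gamma_0\}$. For that set, (7) gives $I(\theta,\cdot)\ge\varepsilon_n^mh/m$ on $B$. By Theorem 2(a),
$$P_\chi^{d,\theta}(\hat\theta_n\in B)\le Cn^{k/2}\exp(-cn\varepsilon_n^mh/m),$$
which is summable. Lemma 1(b) extends the conclusion to other initial laws. ∎

## 5. Adaptive policies

We return to the purpose of the estimators in [10]. The control argument follows [10, 11], and the filter argument follows [16]. What is added is that convergence of the estimates no longer has to be assumed.

**(A4)** $S$ is compact, the reward $r(x,a,\theta)$ is bounded and continuous, and $0\le\beta<1$. There are jointly measurable $\lambda$-densities $q_\theta$ and a constant $D\ge1$ with $q_\theta(x,a,\cdot)\le Dq_\theta(\tilde x,a,\cdot)$ for all $\theta,x,\tilde x,a$.

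Define $F_\tau$ by Bayes' formula, and let it be a fixed law when the normalizing constant is $0$ or $\infty$. By (A4), whether this happens does not depend on the prior. For continuous $v$ on $\mathbf P(S)$, put
$$J_\tau v(\pi,a)=\int r(x,a,\tau)\,\pi(dx)+\beta\int v(F_\tau(\pi,a,y))\,f_\tau(\pi,a,y)\,\nu(dy).$$
By (2), this is jointly continuous in $(\tau,\pi,a)$; cf. [13]. The optimal discounted reward $v^*$ for the true parameter $\theta$ satisfies $v^*=\max_aJ_\theta v^*$. Let $\varphi(\pi,a)=J_\theta v^*(\pi,a)-v^*(\pi)$.

Given estimators $\hat\theta_n$, start from $v_{-1}=0$ and any $\hat\pi_0$, and set
$$v_n=\max_aJ_{\hat\theta_n}v_{n-1},\qquad\hat\pi_{n+1}=F_{\hat\theta_n}(\hat\pi_n,A_n,Y_{n+1}).$$
The *nonstationary value-iteration (NVI) policy* draws $A_n$ from $\gamma_0$ with probability $\varepsilon_n$. Otherwise it uses a measurable maximizer of $J_{\hat\theta_n}v_{n-1}(\hat\pi_n,\cdot)$.

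**COROLLARY 2.** *Assume* (A1, A4) *and one of the following:*

(i) *$\theta$ is identifiable for $\Gamma=\mathbf P(A)$, the estimators are those of Theorem 1, and $\varepsilon_n=0$;*

(ii) (A3) *holds, $\theta$ is $\gamma_0$-identifiable, $\hat\theta_n$ is an MLE, and $\varepsilon_n=1/\log(n+3)$.*

*Then, for every $\theta$ and initial law, the NVI policy satisfies $E|\varphi(\pi_n,A_n)|\to0$, where $\pi_n$ is the true filter. It is thus asymptotically optimal in the sense of Schäl* [20].

*Proof.* By Theorem 1 or Corollary 1, $\hat\theta_n\to\theta$ almost surely. Hence the bounded variables
$$e_n:=\sup_{x,a}\Big(|r(x,a,\hat\theta_n)-r(x,a,\theta)|+\|Q_{\hat\theta_n}(x,a)-Q_\theta(x,a)\|\Big)$$
tend to zero almost surely.

The function $v^*(\pi)$ is a supremum of $\pi$-integrals of uniformly bounded functions. Its positively homogeneous extension to finite measures is therefore Lipschitz in total variation. By (2), $\varphi$ is Lipschitz in $\pi$, and
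$$\sup|v_n-v^*|\le\sup|J_{\hat\theta_n}v_{n-1}-J_\theta v^*|\le Ce_n+\beta\sup|v_{n-1}-v^*|.$$
All three expressions tend boundedly to zero. Since $\varepsilon_n\to0$, we get $E|\varphi(\hat\pi_n,A_n)|\to0$.

It remains to compare the filters. By (A4), each map $\Phi_t=F_{\hat\theta_t}(\cdot,A_t,Y_{t+1})$ is $2D$-Lipschitz in total variation, and its range has diameter at most $2\log D$ in Hilbert's projective metric. By Birkhoff's contraction theorem [4], the range of any composition of $j$ such maps has total variation diameter at most $\delta_j$, for a deterministic sequence $\delta_j\to0$. Telescoping gives
$$\|\hat\pi_n-\pi_n\|\le\delta_j+\sum_{i=1}^j(2D)^{i-1}\|\Phi_{n-i}\pi_{n-i}-\pi_{n-i+1}\|.$$
By (2), $E\|\Phi_t\pi_t-\pi_{t+1}\|\le2Ee_t\to0$. Letting $n\to\infty$ and then $j\to\infty$ shows that $E\|\hat\pi_n-\pi_n\|\to0$. This proves the first assertion.

The second follows because Schäl's loss at stage $N$ equals $\sum_{n\ge N}\beta^{n-N}E|\varphi(\pi_n,A_n)|$; see [10, Section 4]. ∎

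## 6. Concluding remarks

**Weak continuity is not enough.** Optimal policies for a known MDP-ISI exist under weakly continuous transitions and observations continuous in total variation [8]. Theorem 1 fails in that setting.

Let the initial state be a binary sequence $x=(u_{-1},u_0,u_1,\dots)$, shifted once at each stage. Let $A=T=\{0,1\}$, allow all policies, and let $Y_t=(Y_t',Y_t'')$ be a pair of bits. Under $\theta=1$, $Y'_{t+1}$ equals $u_{t+1}$ with probability $3/4$, and $Y''_{t+1}=1_{\{A_t\ne u_t\}}$. Under $\theta=0$, $Y'_{t+1}$ is a fair coin and $Y''_{t+1}=0$.

These parameters are not confusable. Equal laws would force $A_1=u_1$ almost surely under $\theta=1$. Since $Y_1'$ is noisy, $u_1$ would have to be deterministic, and then $Y_1'$ would be biased.

Nevertheless no SC estimator exists. Such an estimator would converge to 1 under $\theta=1$, for each $x$ and the corresponding open-loop policy $A_t=u_t$. Average over uniformly distributed $x$. The resulting observed law is also produced by $\theta=0$ and the policy that chooses $A_0$ uniformly and then sets $A_t=Y_t'$ with probability $3/4$. Under that law the estimator must converge to 0.

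**The other hypotheses of Theorem 1.** Without (A2), let $X_{t+1}=X_t+1$ on the nonnegative integers, and observe coins of bias $\frac12+\theta4^{-X_t-1}$, with $\theta\in\{0,1\}$. The two laws are always distinct but mutually absolutely continuous, so consistent estimation is impossible. The same example with the action in place of the state shows that compactness of $A$ cannot be dropped.

Nor can $T$ be an arbitrary Polish space (cf. [6]). Let $T$ be the topological sum of the irrationals in $[0,1]$ and the discretely topologized rationals in $[0,1]$, and observe coins of bias $\theta$. A consistent estimator would make the indicator of the rationals a pointwise limit of polynomials, contrary to Baire's theorem.

**The logarithm in Theorem 2(a).** Let $r_i$ be the Rademacher functions on $[0,1]$. The polygon through the densities $1+4^{-j}r_i$, for $j\ge1$ and $i\le2^j$, has finite length in the supremum norm. Its closure, parametrized by length, gives a model with independent observations satisfying (A3). The $2^j$ densities at level $j$ have mutual squared Hellinger distances and relative entropies of order $16^{-j}$. Apply Fano's inequality with $n=\lfloor cj16^j\rfloor$ and $c$ small. For large $j$, every estimator then has $I(\theta,\tilde\theta_n)\ge c'\log n/n$ with probability at least $1/2$, for some $\theta$.

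**What is not claimed.** Theorem 3 gives no limit law, and its hypotheses do not imply local asymptotic normality. For example, let the hidden state be a constant sign $\sigma$, and observe $(\theta,\sigma\theta)$ in standard Gaussian noise. For uniform $\chi$,
$$L_n(u/\sqrt n)/L_n(0)=e^{uZ_1-u^2}\cosh(uZ_2),$$
where $Z_1,Z_2$ are independent standard normal variables under $\theta=0$. We also make no claim that the estimators of Sections 3 and 4 can be computed efficiently.
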